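# Minimax Regret for Bayesian Optimization with Wasserstein Ambiguity and Drifting Continuous Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization when an uncontrollable context is revealed after each decision and its distribution is known only through an inaccurate forecast. Micheli, Balta, Tsiamis and Lygeros bound the regret by $\tilde O(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_t\varepsilon_t)$, where $\gamma_T$ is the information gain and $\varepsilon_t$ bounds the Wasserstein error of the forecast. For Matérn kernels and exogenous contexts, we determine the minimax regret up to a factor $\log^3T$, jointly in the horizon $T$, the total forecast error $E$, and the Wasserstein drift $V$ of the true distributions. It is the sum of an explicit learning term $\mathcal L(T,V)$ and an ambiguity term $\min\{E,V^{1/3}T^{2/3}\}$. The learning term is always polynomially smaller than $\sqrt{T\gamma_T}$. Under bounded drift it is at most that of a one-dimensional context, whatever the actual context dimension. One algorithm attains the rate without knowing $E$, $V$ or the radii.

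## 1 INTRODUCTION

In many applications of Bayesian Optimization (BO), the reward $f(x,c)$ depends on a decision $x$ and on a context $c$, such as the weather or a price, that is seen only afterwards. At time $t$ the learner would like to solve
$$\max_{x\in\mathcal X}\ \mathbb E_{c\sim P_t}[f(x,c)],$$
but it knows neither $f$ nor $P_t$. In Wasserstein Distributionally Robust Bayesian Optimization (WDRBO), it receives a Wasserstein ball, with center $\hat P_t$ and radius $\varepsilon_t$, that contains $P_t$. Micheli et al. (2025, Theorem 5 and Corollary 6) prove that a robustified upper confidence bound rule has regret
$$R_T=\tilde O\Big(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_{t=1}^T\varepsilon_t\Big).\tag{1}$$

Either term can be linear in $T$. The first is vacuous for a Matérn-$\nu$ kernel once the joint dimension of $(x,c)$ reaches $2\nu$. The second is vacuous for a constant radius, even if $P_t$ never changes and could be learned from the observed contexts. We show that the correct size of both terms depends on a quantity absent from (1): the distance $V$ that the true distribution travels.

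The contributions of this paper are the following.

- For Matérn kernels, we give an algorithm with regret $\tilde O(\mathcal L(T,V)+\min\{E,V^{1/3}T^{2/3}\})$, where $E\le\sum_t\varepsilon_t$ and $\mathcal L$ is given in (5). It needs no knowledge of $E$, $V$ or $\varepsilon_t$.
- We prove a matching lower bound for all $E\ge0$ and $0\le V\le T$.
- We obtain the upper bound from a finer one that depends on the overlap of the distributions $P_t$. For example, if they have uniformly bounded densities, the context dimension disappears from the exponent however fast they drift.
- For every stationary Lipschitz kernel, we obtain regret $\tilde O(\sqrt{T\gamma_T}+\min\{E,V^{1/3}T^{2/3}\})$.

These results assume independent noise and contexts that do not react to the learner. They are statistical, and we make no claim of computational efficiency.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm and its guarantees, Section 5 compares rates on an example, and Section 6 concludes. The proofs are in the Supplementary Materials.

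## 2 RELATED WORK

Kirschner and Krause (2019) studied bandits in which only the distribution of the context is known when acting. Kirschner et al. (2020) introduced distributionally robust BO with Maximum Mean Discrepancy (MMD) ambiguity sets. Micheli et al. (2025) treated Wasserstein balls and continuous contexts, and we use their notion of regret. They ask whether the dependence of their data-driven bound on covering numbers and information gain is fundamental. Ramazyan and Derkach (2026) state an $O(\gamma_T\sqrt T)$ bound for an ensemble method under a time-invariant distribution.

The closest result on rates is by Hu and Simchi-Levi (2026). They determine the minimax regret of Sobolev reinforcement learning with adversarial initial states, which are seen before acting. In the notation of (5) it is $\tilde\Theta(T^{\max\{\alpha_0,\alpha_{d_c}\}})$. These two extreme exponents, and the transition at $2\nu=d_x$, are theirs. They also use local polynomials whose errors share one norm budget. Our result gives the whole curve between the two extremes, and does so when the context is hidden at decision time and its distribution is unknown.

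The rate $V^{1/3}T^{2/3}$ is familiar from non-stationary stochastic optimization (Besbes et al., 2015). An et al. (2023) obtain the better of a prediction-based and a drift-based rate for the newsvendor problem, where the cost function is known. Discarding the contexts turns our problem into a non-stationary kernel bandit, whose drift cost is the larger quantity $V^{\nu/(3\nu+d_x)}T^{(2\nu+d_x)/(3\nu+d_x)}$ (Iwazaki and Takeno, 2024).

Several of our tools are known:

- The levels of Algorithm 1 come from Auer (2002) and Valko et al. (2013). Takemura et al. (2021) showed that such schemes tolerate unknown misspecification.
- The estimator and its dual form follow Donoho (1994).
- The layers in Lemma 11 adapt an argument of Russo and Van Roy (2013).
- The quantity $S_T$ below is a Shtarkov (1987) sum, related to coverability (Xie et al., 2023).
- Zou (2026) combines weighted medians with multiplicative weights for hypothesis selection. Lemma 1 is an online Hilbert space analogue.
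- The bump construction in the lower bound follows Scarlett et al. (2017).

The main new steps are the allowance (4) and its analysis in Lemmas 10 and 12.

## 3 PROBLEM FORMULATION

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal C=[0,1]^{d_c}$, with $d_x,d_c\ge1$ and $d=d_x+d_c$. The horizon $T\ge2$ is known. In round $t$ the learner receives $\hat P_t$ and chooses $x_t\in\mathcal X$. It then observes $c_t\sim P_t$ and $y_t=f(z_t)+\eta_t$, where $z_t=(x_t,c_t)$.

Write $Pg(x)=\int g(x,c)\,P(dc)$. The instantaneous and cumulative expected regrets are
$$r_t=\max_{x\in\mathcal X}P_tf(x)-P_tf(x_t),\qquad R_T=\sum_{t=1}^Tr_t.$$

### 3.1 Wasserstein Ambiguity and Drift

With $d_W$ the type-1 Wasserstein distance, define
$$E_T=\sum_{t=1}^Td_W(\hat P_t,P_t),\qquad V_T=\sum_{t=1}^{T-1}d_W(P_t,P_{t+1}),\qquad U_T=\min\{E_T,\ V_T^{1/3}T^{2/3}\}.$$
Any valid radii satisfy $U_T\le E_T\le\sum_t\varepsilon_t$.

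### 3.2 Regularity Assumptions

**Assumption 1.** The kernel $k$ on $\mathbb R^d$ is stationary, $k(z,z)=1$, and $\|k(\cdot,z)-k(\cdot,z')\|_{\mathcal H_k}\le L\|z-z'\|$, where $\mathcal H_k$ is its reproducing kernel Hilbert space (RKHS). The objective satisfies $\|f\|_{\mathcal H_k}\le B$.

This covers the squared exponential kernel and the Matérn kernels with $\nu>1$.

**Assumption 2.** The distributions $P_t$ and $\hat P_t$ are functions of $t$ and $c_1,\dots,c_{t-1}$, and $c_t$ has law $P_t$ given the past. The $\eta_t$ are zero-mean and $R$-sub-Gaussian, and are independent of each other and of the contexts.

Arbitrary fixed sequences, Markov contexts and empirical centers are all allowed. The constants $B,R>0$ are known.

By stationarity, $k_{\mathcal C}(c,c')=k((x,c),(x,c'))$ does not depend on $x$. We identify a distribution on $\mathcal C$ with its mean embedding in the RKHS of $k_{\mathcal C}$, so that $\|P-Q\|$ is the MMD. The Cauchy–Schwarz inequality and an optimal coupling give
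$$|Pg(x)-Qg(x)|\le\|g\|_{\mathcal H_k}\|P-Q\|,\qquad \|P-Q\|\le\min\{2,\ L\,d_W(P,Q)\}.\tag{2}$$

Throughout, $0<\delta\le1/4$, $\Lambda=\log(T/\delta)$ and $J=\lceil\log_2T\rceil$. The maximum information gain is $\gamma_T=\sup\log\det(I+K_T)$, the supremum being over kernel matrices of $T$ points of $\mathcal X\times\mathcal C$. The constant $C$ may change from line to line. It depends only on $k,d_x,d_c,B,R$, as do the constants in $\asymp$. Ties are broken by fixed measurable rules.

## 4 DRIFT-ADAPTIVE DISTRIBUTIONALLY ROBUST BAYESIAN OPTIMIZATION

The algorithm corrects the supplied center, estimates rewards under the corrected center, and eliminates poor decisions.

**Correcting the center.** There are $J+2$ candidates $Q_t^j$. One is $\hat P_t$. The others are the empirical distributions of the last $\min\{n,t-1\}$ contexts, for $n=1,2,4,\dots,2^J$. At $t=1$ all candidates equal $\hat P_1$.

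Given weights $\lambda_{t,j}$, let $Q_t$ minimize $\sum_j\lambda_{t,j}\|Q-Q_t^j\|$ over the convex hull of the candidates. Projection onto the hull increases none of these distances, so $Q_t$ is also an unconstrained minimizer. Hence there are vectors $u_{t,j}$ with
$$\|u_{t,j}\|\le1,\qquad\langle u_{t,j},Q_t^j-Q_t\rangle=\|Q_t^j-Q_t\|,\qquad\sum_j\lambda_{t,j}u_{t,j}=0.$$
Starting from uniform weights, we update
$$\lambda_{t+1,j}\propto\lambda_{t,j}\exp\big(\langle u_{t,j},\delta_{c_t}-Q_t\rangle/\sqrt T\big).$$
Write $e_t=\|Q_t-P_t\|$.

**Lemma 1.** *With probability at least $1-\delta$,*
$$\sum_{t=1}^Te_t\le C\sqrt{T\Lambda}+\min\big\{2LE_T,\ C\sqrt\Lambda\,V_T^{1/3}T^{2/3}\big\}.$$

**Estimating rewards.** Let $\mathcal X_T$ be the grid of mesh $1/T$ in $\mathcal X$, and let $\beta=R\sqrt{2\log(2TJ|\mathcal X_T|/\delta)}$. Let $\rho_t$ be a continuous seminorm on $\mathcal H_k$ determined by $Q_1,\dots,Q_t$. We call it the *allowance* and specify it in Section 4.1. For a set $\Psi$ of past rounds, define the width
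$$\sigma_t(x;\Psi)=\min_{w\in\mathbb R^\Psi}\Big[\beta\|w\|_2+\sup_{\|g\|_{\mathcal H_k}\le B}\Big\{Q_tg(x)-\sum_{s\in\Psi}w_sg(z_s)-\rho_t(g)\Big\}\Big].\tag{3}$$
The objective is convex, continuous and coercive in $w$. With $w$ its minimizer of least norm, set $\mu_t(x;\Psi)=\sum_{s\in\Psi}w_sy_s$.

**Lemma 2.** *The width equals*
$$\sup\Big\{Q_tg(x)-\rho_t(g):\ \|g\|_{\mathcal H_k}\le B,\ \sum_{s\in\Psi}g(z_s)^2\le\beta^2\Big\}.$$

> **Algorithm 1.** Start with $\Psi_1=\dots=\Psi_J=\emptyset$. In round $t$, compute $Q_t$ and $\rho_t$, and set $\mathcal A_1=\mathcal X_T$. For $\ell=1,\dots,J$:
>
> 1. If some $x\in\mathcal A_\ell$ has $\sigma_t(x;\Psi_\ell)>B2^{-\ell}$, play it, add $t$ to $\Psi_\ell$, and end the round.
> 2. Otherwise, let $\mathcal A_{\ell+1}$ consist of the $x\in\mathcal A_\ell$ with $\mu_t(x;\Psi_\ell)\ge\max_{x'\in\mathcal A_\ell}\mu_t(x';\Psi_\ell)-2B2^{-\ell}$.
>
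> If the round has not ended, play a point of $\mathcal A_{J+1}$.

Let $\ell_t\in\{1,\dots,J+1\}$ be the level at which round $t$ ends. Let $\bar\sigma_t$ be the width that triggered step 1, with $\bar\sigma_t=0$ if $\ell_t=J+1$.

### 4.1 General WDRBO

**Theorem 3 (Instantaneous expected regret).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $t\le T$,*
$$r_t\le8\bar\sigma_t+2J\rho_t(f)+2Be_t+C/T.$$

A larger allowance gives smaller widths, at the price of the unobserved term $\rho_t(f)$. This trade is useful for the Matérn kernel. There, $f$ can have polynomial approximation error of order $h^\nu$ on any one cube of side $h$, but not on many cubes at once. A valid confidence interval guards against this error in every round, whereas we need only control $\sum_t\rho_t(f)$.

For each scale $h\in\{1,\frac12,\dots,2^{-J}\}$, let $\mathcal D_h$ and $\mathcal G_h$ be the partitions of $\mathcal C$ and $\mathcal X\times\mathcal C$ into dyadic cubes of side $h$. Let $\bar\nu=\nu+d/2$, and let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\bar\nu$. For $A\in\mathcal G_h$ and $I\in\mathcal D_h$, put
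$$\omega_A(g)=\min_{\deg\pi<\bar\nu}\ \sup_A|g-\pi|,\qquad\omega_I(g)=\max_{A\in\mathcal G_h,\ A\subseteq\mathcal X\times I}\omega_A(g).$$

Fix a smooth $\chi:\mathbb R^{d_c}\to[0,1]$ that equals one on $[0,1]^{d_c}$ and is supported in $(-1,2)^{d_c}$. Let $\chi_I$ be its rescaling to $I$. For $I\in\mathcal D_h$, set
$$m_h=\sqrt T\,h^{\nu+d_x/2},\qquad q_t(I)=\int\chi_I\,dQ_t,\qquad\tau_t(I)=\Big(\frac{m_h}T\sum_{s\le t}q_s(I)\Big)^2.$$
With $\kappa=1+\sqrt{D\log_2(1+T^3)}$, the allowance is
$$\rho_t(g)=\kappa\sum_h\sum_{I\in\mathcal D_h}a_t(I)\,\omega_I(g),\qquad a_t(I)=q_t(I)\,\mathbf 1\{q_t(I)>\tau_t(I)\}.\tag{4}$$
Thus approximation error on a cube is tolerated while its accumulated mass is small in relation to its current mass.

The regret is governed by the *spread* of the true distributions,
$$S_T(h)=\sum_{I\in\mathcal D_h}\max_{t\le T}P_t(I).$$
For a function $S\ge1$ of the scale, define
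$$\mathcal L_T[S]=\max_h\sqrt{Th^{-d_x}\min\{m_h^2,\ m_h,\ S(h)\}}.$$
Taking $h=1$ shows that $\mathcal L_T[S]\ge\sqrt T$.

**Theorem 4 (Cumulative expected regret).** *Let $k$ be a Matérn kernel with $\nu>1$, and let Assumptions 1 and 2 hold. With probability at least $1-3\delta$, Algorithm 1 with allowance (4) satisfies*
$$R_T\le C\Lambda^3\Big(\mathcal L_T[S_T]+\min\{E_T,\ V_T^{1/3}T^{2/3}\}\Big).$$

To express the first term through the drift, let
$$\alpha_n=\frac{2\nu+2d_x+3n}{4\nu+2d_x+4n},\qquad b=\frac{2\nu-d_x}{4\nu+2d_x+4},$$
$$\mathcal L(T,V)=\begin{cases}T^{\alpha_0},&2\nu\le d_x,\\[2pt]\max\big\{T^{\alpha_0},\ \min\{V^bT^{\alpha_1},\ T^{\alpha_{d_c}}\}\big\},&2\nu>d_x.\end{cases}\tag{5}$$

**Corollary 5 (Regret order).** *We have $\mathcal L_T[S_T]\le C\mathcal L(T,V_T)$. Hence, on the event of Theorem 4,*
$$R_T\le C\Lambda^3\big(\mathcal L(T,V_T)+U_T\big).$$
*If $P_t\le M\bar P$ for all $t$, for some probability measure $\bar P$ and some $M\ge1$, then also $R_T\le C\Lambda^3(\sqrt M\,T^{\alpha_0}+U_T)$.*

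Let $\mathfrak R(T,E,V)$ be the infimum over algorithms of the worst-case value of $\mathbb E R_T$. The worst case is over instances satisfying Assumptions 1 and 2 with $E_T\le E$ and $V_T\le V$.

**Theorem 6 (Minimax regret).** *For a Matérn kernel with $\nu>1$, and all $T\ge2$, $E\ge0$ and $0\le V\le T$,*
$$\frac1C\ \le\ \frac{\mathfrak R(T,E,V)}{\mathcal L(T,V)+\min\{E,V^{1/3}T^{2/3}\}}\ \le\ C\log^3T.$$
*The lower bound holds even if the learner is told $E$, $V$ and the exact radii $d_W(\hat P_t,P_t)$.*

Without an allowance, the algorithm applies to other kernels.

**Theorem 7 (General kernels).** *Under Assumptions 1 and 2, with probability at least $1-3\delta$, Algorithm 1 with $\rho_t=0$ satisfies*
$$R_T\le C\Lambda\sqrt{T\gamma_T}+\min\big\{20BL\,E_T,\ C\sqrt\Lambda\,V_T^{1/3}T^{2/3}\big\}.$$

**Remark 8 (Adaptive environments).** The improvement of the second term of (1) does not need Assumption 2, because Lemma 1 uses only that $c_t$ has law $P_t$ given the past. Consider the confidence band of Micheli et al. (2025, Lemma 1), and call its half-width $W_t(x,c)$. Choose $(x_t,g_t)$ to maximize $Q_tg(x)$ over $x\in\mathcal X$ and over $g$ in the band with $\|g\|_{\mathcal H_k}\le B$. When $f$ is in the band, (2) gives
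$$r_t\le Q_tg_t(x_t)+Be_t-P_tf(x_t)\le2P_tW_t(x_t)+2Be_t.$$
Their bound on the sum of the first term, together with Lemma 1, yields $R_T=\tilde O(\gamma_T\sqrt T+U_T)$. This holds for adaptively chosen distributions and martingale noise.

### 4.2 Data-Driven WDRBO

When no center is supplied, we run Algorithm 1 with an arbitrary fixed $\hat P_t$. Corollary 5 and Theorem 7 then give the following.

**Corollary 9 (Data-driven regret order).** *Without forecasts, with probability at least $1-3\delta$, the regret is $\tilde O(\mathcal L(T,V_T)+V_T^{1/3}T^{2/3})$ for Matérn kernels, and $\tilde O(\sqrt{T\gamma_T}+V_T^{1/3}T^{2/3})$ for any kernel satisfying Assumption 1.*

The data-driven setting of Micheli et al. is the case $V_T=0$. No covering number is needed, and the Matérn rate is $T^{(\nu+d_x)/(2\nu+d_x)}$. That particular rate can also be reached by discarding the contexts. Corollary 9 gives its optimal degradation under unknown drift.

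## 5 COMPARISON OF RATES

For Matérn kernels, $\gamma_T$ has order $T^{d/(2\nu+d)}$ up to logarithms (see Vakili et al., 2021). So $\sqrt{T\gamma_T}$ has exponent $(\nu+d)/(2\nu+d)$, which exceeds both $\alpha_0$ and $\alpha_{d_c}$. The table takes $\nu=5/2$, $d_x=1$ and $d_c=3$, and omits logarithms.

| Result | Learning term | Ambiguity term |
|---|---|---|
| Micheli et al. (2025) | $T^{17/18}$ | $T^{2/9}\sum_t\varepsilon_t$ |
| The benchmark $\sqrt{T\gamma_T}$ | $T^{13/18}$ | not applicable |
| Hu and Simchi-Levi (2026), state seen first | $T^{2/3}$ | not applicable |
| Theorem 6, upper and lower bound | $\max\{T^{7/12},\min\{V^{1/4}T^{5/8},T^{2/3}\}\}$ | $\min\{E,V^{1/3}T^{2/3}\}$ |

With $V=1$ and $\varepsilon_t=t^{-1/2}$, the optimal exponent is $5/8$. It remains $5/8$ for every $d_c\ge1$.

## 6 CONCLUSIONS AND FUTURE WORK

We determined, up to logarithms, how forecast error and drift jointly govern the regret of Matérn BO with exogenous continuous contexts. The drift limits both the damage done by a poor forecast and the amount of the objective that has to be learned.

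Two questions remain. Program (3) is convex but involves a supremum over an infinite-dimensional ball, and an efficient implementation is open. We also do not know whether $\mathcal L(T,V)$ is attainable when the context distributions react to past rewards.

## References

- An, L., Li, A. A., Moseley, B., and Ravi, R. (2023). The nonstationary newsvendor with (and without) predictions. arXiv preprint.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Besbes, O., Gur, Y., and Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research* 63.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- Dupont, T., and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34.
- Hu, H., and Simchi-Levi, D. (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
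- Iwazaki, S., and Takeno, S. (2024). Near-optimal algorithm for non-stationary kernelized bandits. arXiv:2410.16052.
- Kirschner, J., Bogunovic, I., Jegelka, S., and Krause, A. (2020). Distributionally robust Bayesian optimization. *AISTATS*.
- Kirschner, J., and Krause, A. (2019). Stochastic bandits with context distributions. *NeurIPS*.
- Micheli, F., Balta, E. C., Tsiamis, A., and Lygeros, J. (2025). Wasserstein distributionally robust Bayesian optimization with continuous context. arXiv:2503.20341.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- Ramazyan, T., and Derkach, D. (2026). Ensemble distributionally robust Bayesian optimisation. arXiv:2605.07565.
- Russo, D., and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
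- Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.
- Takemura, K., et al. (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
- Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zou, L.-Y. (2026). Hypothesis selection via weighted medians. arXiv:2610.20375.

# Supplementary Materials

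## A BACKGROUND ON CONCENTRATION AND SOBOLEV SPACES

**(F1)** A sum $Z$ of $n$ martingale differences in a Hilbert space, each of norm at most 2, satisfies $\Pr(\|Z\|\ge r)\le2e^{-r^2/(8n)}$ (Pinelis, 1994, Theorem 3.5).

**(F2)** If $X_t\in[0,M]$ is an adapted sequence, then with probability at least $1-\delta$,
$$\sum_{t\le T}\mathbb E_{t-1}X_t\le2\sum_{t\le T}X_t+2M\log(1/\delta).$$
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\big(\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)/M\big)$ is a supermartingale. Now apply Markov's inequality.

The RKHS of the Matérn-$\nu$ kernel on $\mathbb R^n$ is $H^{\nu+n/2}(\mathbb R^n)$, with an equivalent norm (Wendland, 2005, Corollary 10.13). When $k$ is Matérn, this applies to both $k$ and $k_{\mathcal C}$. We use two consequences.

**(F3)** For every scale $h$,
$$\sum_{I\in\mathcal D_h}\omega_I(g)^2\le\sum_{A\in\mathcal G_h}\omega_A(g)^2\le Ch^{2\nu}\|g\|_{\mathcal H_k}^2.$$
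On the unit cube, the Bramble–Hilbert lemma states that $\inf_{\deg\pi<\bar\nu}\|g-\pi\|_{H^{\bar\nu}}\le C|g|_{H^{\bar\nu}}$, with the Slobodeckij seminorm for fractional $\bar\nu$ (Dupont and Scott, 1980). The embedding $H^{\bar\nu}\subset L^\infty$ and rescaling give $\omega_A(g)\le Ch^\nu|g|_{H^{\bar\nu}(A)}$. The squared seminorms over disjoint cubes sum to at most $|g|^2_{H^{\bar\nu}(\mathbb R^d)}$.

**(F4)** For a fixed $\psi\in C_c^\infty(\mathbb R^n)$, $h\le1$ and finitely supported $(a_j)$,
$$\Big\|\sum_{j\in\mathbb Z^n}a_j\psi(\cdot/h-j)\Big\|_{H^{\nu+n/2}}\le C_\psi h^{-\nu}\|a\|_2.$$
For an integer $i\ge0$, bounded overlap and rescaling bound the $H^i$ norm by $C_\psi h^{n/2-i}\|a\|_2$. Interpolation between consecutive integers gives the claim.

## B MAIN PROOFS

### B.1 The corrected center and the instantaneous regret

**Proof of Lemma 1.** Let $G_{t,j}=\langle u_{t,j},\delta_{c_t}-Q_t\rangle\in[-2,2]$. Since $\sum_j\lambda_{t,j}G_{t,j}=0$, Hoeffding's lemma gives $\sum_j\lambda_{t,j}e^{G_{t,j}/\sqrt T}\le e^{2/T}$. Multiplying over $t$ yields, for every $j$,
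$$\sum_tG_{t,j}\le\sqrt T\,\big(2+\log(J+2)\big).$$
Put $e_t^j=\|Q_t^j-P_t\|$. Then
$$\mathbb E_{t-1}G_{t,j}=\langle u_{t,j},P_t-Q_t\rangle\ge\|Q_t^j-Q_t\|-e_t^j\ge e_t-2e_t^j.$$
By (F1) and a union bound, with probability at least $1-\delta/2$,
$$\sum_te_t\le2\min_j\sum_te_t^j+C\sqrt{T\Lambda}.$$

For the supplied center, $\sum_te_t^j\le LE_T$ by (2).

For the window of length $n$, put $n_t=\min\{n,t-1\}$. By (F1) and (2), with probability at least $1-\delta/2$, for all windows and all $t\ge2$,
$$e_t^j\le C\sqrt{\Lambda/n_t}+L\sum_{s=t-n_t}^{t-1}d_W(P_s,P_{s+1}).$$
Hence $\sum_te_t^j\le C\sqrt\Lambda(\sqrt T+T/\sqrt n)+LnV_T$.

Let $n_*=\min\{T,(T\sqrt{d_c}/V_T)^{2/3}\}$, which lies in $[1,T]$. Some window has $n\in[n_*,2n_*)$. Its total error is at most $C\sqrt\Lambda(\sqrt T+V_T^{1/3}T^{2/3})$. ∎

**Proof of Lemma 2.** The function of $(w,g)$ in (3) is convex and continuous in $w$. It is concave and weakly upper semicontinuous in $g$, and the ball is weakly compact. Sion's (1958) theorem therefore lets us exchange the minimum and the supremum. Finally, $\inf_w[\beta\|w\|_2-\sum_sw_sg(z_s)]$ equals $0$ if $\sum_sg(z_s)^2\le\beta^2$, and $-\infty$ otherwise. ∎

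**Proof of Theorem 3.** *Confidence.* Take an independent array $(\eta_{t,\ell})$, with $\eta_{t,\ell}$ distributed as $\eta_t$, and use $\eta_{t,\ell_t}$ as the noise of round $t$. Since $\ell_t$ is determined by the past, the law of the process is unchanged. Condition on all the contexts. By Assumption 2, this fixes every $Q_t$ and $\rho_t$ and leaves the law of the array unchanged.

Fix $\ell$. The set $\mathcal A_\ell$ is computed from the data in $\Psi_1,\dots,\Psi_{\ell-1}$. The test in step 1 at level $\ell$ uses the locations in $\Psi_\ell$, but not their outputs. By induction on $t$, the set $\Psi_\ell$ and its locations are functions of columns $1,\dots,\ell-1$ of the array. So are the level-$\ell$ weights $w$ in (3), for every $x\in\mathcal X_T$.

These weights are therefore independent of column $\ell$. By the sub-Gaussian tail bound, with probability at least $1-\delta$ we have $|\sum_sw_s\eta_s|\le\beta\|w\|_2$ for all $t,\ell,x$. Taking $g=\pm f$ in (3) gives
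$$|\mu_t(x;\Psi_\ell)-Q_tf(x)|\le\sigma_t(x;\Psi_\ell)+\rho_t(f).$$

*Elimination.* Fix $t$, and write $F=Q_tf$, $\rho=\rho_t(f)$ and $\epsilon=B2^{-\ell}$. Suppose step 2 is executed at level $\ell$. Then $|\mu_t-F|\le\epsilon+\rho$ on $\mathcal A_\ell$. Let $x^\circ$ maximize $F$ on $\mathcal A_\ell$.

If $x^\circ$ is eliminated, the maximizer $\hat x$ of $\mu_t$, which survives, satisfies
$$F(\hat x)\ge\mu_t(x^\circ)+\epsilon-\rho\ge F(x^\circ)-2\rho.$$
Thus the best surviving value falls by at most $2\rho$ per level. Moreover, every $x\in\mathcal A_{\ell+1}$ has $F(x)\ge F(x^\circ)-4\epsilon-2\rho$. Consequently
$$\max_{\mathcal X_T}F-F(x)\le4B2^{-\ell}+2\ell\rho\qquad(x\in\mathcal A_{\ell+1}).$$
This also holds for $\ell=0$, because $|F|\le B$.

Apply the bound to $x_t$ with $\ell=\ell_t-1$. If $\ell_t\le J$, then $B2^{-\ell_t}<\bar\sigma_t$. Otherwise $4B2^{-J}\le4B/T$. Replacing the grid by $\mathcal X$ costs at most $BL\sqrt{d_x}/T$. Replacing $Q_t$ by $P_t$ costs at most $2Be_t$, by (2). ∎

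### B.2 The cumulative regret for Matérn kernels

For $I\in\mathcal D_h$, let $p_t(I)=\int\chi_I\,dP_t$ and $\bar p(I)=\max_tp_t(I)\le1$. We have $\mathbf 1_I\le\chi_I$ and $\sum_{I\in\mathcal D_h}\chi_I\le3^{d_c}$. Testing $P_t-Q_t$ against linear combinations of the $\chi_I$ and using (F4) gives
$$\Big(\sum_{I\in\mathcal D_h}|p_t(I)-q_t(I)|^2\Big)^{1/2}\le Ch^{-\nu}e_t.\tag{6}$$
In this subsection, write
$$\mathcal L=\mathcal L_T[S_T],\qquad\Gamma_h=\sum_{I\in\mathcal D_h}\min\{\tau_T(I),\bar p(I)\}.$$

**Lemma 10 (Total allowance).** *For every scale, $Th^{-d_x}\Gamma_h\le C\mathcal L^2$. Moreover,*
$$\sum_t\rho_t(f)\le C\Lambda^{3/2}\Big(\mathcal L+\sum_te_t\Big).$$

*Proof.* By definition, $\sum_{I\in\mathcal D_h}\sqrt{\tau_T(I)}\le3^{d_c}m_h$. This gives $\Gamma_h\le Cm_h^2$. Since $\min\{\tau,1\}\le\sqrt\tau$, it also gives $\Gamma_h\le Cm_h$. Each $\chi_I$ is supported on $I$ and its neighbors, so $\Gamma_h\le\sum_I\bar p(I)\le3^{d_c}S_T(h)$. The first claim follows.

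Fix $I\in\mathcal D_h$, and split the rounds with $a_t(I)>0$ into two kinds.

- If $q_t(I)>2\bar p(I)$, then $a_t(I)\le2|q_t(I)-p_t(I)|$.
- Otherwise $\tau_t(I)<q_t(I)\le2\bar p(I)$. If $t'$ is the last such round, these rounds contribute at most $\sum_{s\le t'}q_s(I)=T\sqrt{\tau_{t'}(I)}/m_h$. Also $\tau_{t'}(I)\le2\min\{\tau_T(I),\bar p(I)\}$.

Use the triangle inequality in $\ell_2(\mathcal D_h)$, the bound (6), and the identity $h^\nu T/m_h=\sqrt{Th^{-d_x}}$. They give
$$h^\nu\Big(\sum_{I\in\mathcal D_h}\Big(\sum_ta_t(I)\Big)^2\Big)^{1/2}\le C\sum_te_t+\sqrt{2Th^{-d_x}\Gamma_h}.$$
By Cauchy–Schwarz and (F3), each of the $J+1$ scales therefore contributes at most $C\kappa(\mathcal L+\sum_te_t)$ to $\sum_t\rho_t(f)$. Finally, $\kappa\le C\sqrt\Lambda$. ∎

To bound the widths, we arrange the data into layers. This construction is used only in the analysis.

For $A\in\mathcal G_h$, let $\varphi(z)\in\mathbb R^D$ list the monomials of degree less than $\bar\nu$, in coordinates that map $A$ to the unit cube. Then $1\le\|\varphi(z)\|^2\le D$ on $A$. For a list $\Pi$ of points of $A$, put
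$$M_\Pi=T^{-2}\,\mathrm{Id}+\sum_{z'\in\Pi}\varphi(z')\varphi(z')^\top.$$
Say that $\Pi$ *covers* $z$ if $\varphi(z)^\top M_\Pi^{-1}\varphi(z)\le1$. The empty list covers no point.

Given $\Psi$, process the points $z_s\in A$ with $s\in\Psi$ in chronological order. Insert each into the first of the layers $\Pi_1,\Pi_2,\dots$ that does not cover it. For $z\in A$, the *depth* $N_h(z;\Psi)$ is the number of layers preceding the first one that does not cover $z$.

**Lemma 11 (Layers).** *Fix $A\in\mathcal G_h$.*

*(i) With $\Psi^{<s}$ the part of $\Psi$ before round $s$,*
$$\sum_{s\in\Psi:\ z_s\in A}\frac1{1+N_h(z_s;\Psi^{<s})}\le C\Lambda^2.$$

*(ii) Let $\|g\|_{\mathcal H_k}\le B$ and $Y_A=\sum_{s\in\Psi:\,z_s\in A}g(z_s)^2$. If $z\in A$ has depth $N\ge1$, then*
$$|g(z)|\le\sqrt{Y_A/N}+\kappa\,\omega_A(g)+C/T.$$

*Proof.* Each insertion at least doubles $\det M_\Pi$, while $\det(T^2M_\Pi)\le(1+T^3)^D$. So a layer holds at most $(\kappa-1)^2$ points. A point of depth $N$ enters layer $N+1\le T$. The sum in (i) is thus at most $(\kappa-1)^2(1+\log T)$.

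For (ii), one of the first $N$ layers, say $\Pi$, has $\sum_{z'\in\Pi}g(z')^2\le Y_A/N$. Let $\pi=\vartheta^\top\varphi$ attain $\omega_A(g)$. Since $\sup_A|\pi|\le2B$, equivalence of norms on polynomials gives $\|\vartheta\|\le C$. As $\Pi$ covers $z$,
$$|\pi(z)|\le(\vartheta^\top M_\Pi\vartheta)^{1/2}\le\frac CT+\Big(\sum_{z'\in\Pi}\pi(z')^2\Big)^{1/2}\le\frac CT+\sqrt{Y_A/N}+(\kappa-1)\omega_A(g).$$
Adding $|g(z)-\pi(z)|\le\omega_A(g)$ proves the claim. ∎

Put $\theta_t(\mathcal C)=1$. For any other dyadic cube $I$, with parent $I^+$, put $\theta_t(I)=\min\{2\tau_t(I^+),p_t(I^+)\}$. With $I_h(c)$ the cube of $\mathcal D_h$ containing $c$, define
$$v_t(x,c;\Psi)=\sum_h\frac{\theta_t(I_h(c))}{1+N_h((x,c);\Psi)}\in[0,J+1].$$

**Lemma 12 (Width).** *For all $t,x,\Psi$, with $\bar v=\int v_t(x,c;\Psi)\,P_t(dc)$,*
$$\sigma_t(x;\Psi)\le C\Lambda\sqrt{\bar v}+C\Lambda^{3/2}(e_t+1/T).$$

*Proof.* Let $g$ be feasible in Lemma 2. By (2), $Q_tg(x)\le Be_t+\int|g(x,c)|\,P_t(dc)$. It suffices to bound this integral by $\rho_t(g)$ plus the claimed quantity. Abbreviate $N_h(c)=N_h((x,c);\Psi)$. Call $I$ *heavy* if $p_t(I)>2\tau_t(I)$, and *light* otherwise. Every child $I'$ of a light cube $I$ has $\theta_t(I')=p_t(I)$.

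*Choice of scale.* The contexts with $N_1(c)=0$ have probability at most $\min\{1,\bar v\}$. They contribute at most $B\sqrt{\bar v}$.

For any other $c$, go through $h=1,\frac12,\dots$ and stop at the first scale at which $I_h(c)$ is heavy, or $h=2^{-J}$, or $N_{h/2}(c)=0$. Let $F_I\subseteq I$ be the set of contexts that stop at $I$. These sets are disjoint. If $I\in\mathcal D_h$ and $F_I\ne\emptyset$, then $N_h\ge1$ on $F_I$. Also $P_t(F_I)\le\theta_t(I)$, because $I$ is the root or has a light parent.

Let $A(I)\in\mathcal G_h$ be the cube containing $\{x\}\times I$. By Lemma 11(ii), the rest of the integral is at most
$$\sum_h\sum_{I\in\mathcal D_h}\sqrt{Y_{A(I)}}\int_{F_I}N_h^{-1/2}\,dP_t\ +\ \kappa\sum_h\sum_{I\in\mathcal D_h}P_t(F_I)\,\omega_I(g)\ +\ \frac CT.\tag{7}$$

*The first sum in (7).* At each scale the cubes $A(I)$ are disjoint, so $\sum_h\sum_IY_{A(I)}\le(J+1)\beta^2$. Furthermore,
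$$\Big(\int_{F_I}N_h^{-1/2}\,dP_t\Big)^2\le P_t(F_I)\int_{F_I}N_h^{-1}\,dP_t\le2\int_{F_I}v_t\,dP_t.$$
By Cauchy–Schwarz, the first sum is at most $\beta\sqrt{2(J+1)\bar v}\le C\Lambda\sqrt{\bar v}$.

*The second sum in (7).* There are three kinds of cubes.

(a) Suppose $I$ is heavy. We claim that
$$P_t(F_I)\le p_t(I)\le a_t(I)+2|p_t(I)-q_t(I)|.$$
If $q_t(I)>\tau_t(I)$, this holds because $a_t(I)=q_t(I)$. Otherwise it holds because $q_t(I)<p_t(I)/2$. By (4), (6) and (F3), heavy cubes contribute at most $\rho_t(g)+C\kappa(J+1)e_t$.

(b) Suppose $I$ is light and has side $2^{-J}$. Then $\omega_I(g)\le C2^{-J\nu}\le C/T$. These cubes contribute at most $C\kappa/T$.

(c) Suppose $I$ is light and has side $h>2^{-J}$. On $F_I$ we have $N_{h/2}(c)=0$ and $\theta_t(I_{h/2}(c))=p_t(I)$. Hence $v_t\ge p_t(I)\ge P_t(F_I)$ on $F_I$, and
$$P_t(F_I)^2\le\int_{F_I}v_t\,dP_t.$$
By (F3), $\sum_h\sum_I\omega_I(g)^2\le C\sum_hh^{2\nu}\le C$. By Cauchy–Schwarz, these cubes contribute at most $C\kappa\sqrt{\bar v}$.

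Adding the bounds proves the lemma. ∎

**Proof of Theorem 4.** Let $X_t=v_t(x_t,c_t;\Psi_{\ell_t}^{<t})$ if $\ell_t\le J$, and $X_t=0$ otherwise. The quantities $x_t$, $\ell_t$, $\theta_t$ and the layers are determined before $c_t$ is drawn. Lemma 12 therefore reads
$$\bar\sigma_t\le C\Lambda\sqrt{\mathbb E_{t-1}X_t}+C\Lambda^{3/2}(e_t+1/T).$$

There are $h^{-d_x}$ cubes of $\mathcal G_h$ over each $I\in\mathcal D_h$. For $h<1$ we have $\sum_{I\in\mathcal D_h}\max_t\theta_t(I)\le2^{d_c+1}\Gamma_{2h}$. Apply Lemma 11(i) to every level and every cube, and then Lemma 10:
$$\sum_tX_t\le CJ\Lambda^2\Big(1+\sum_{h<1}h^{-d_x}\Gamma_{2h}\Big)\le C\Lambda^4\mathcal L^2/T.$$
By (F2) and $\mathcal L^2\ge T$, a bound of the same form holds for $\sum_t\mathbb E_{t-1}X_t$ with probability at least $1-\delta$. Cauchy–Schwarz then gives
$$\sum_t\bar\sigma_t\le C\Lambda^3\mathcal L+C\Lambda^{3/2}\sum_te_t.$$

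Summing Theorem 3 over $t$ and using Lemma 10, we obtain
$$R_T\le C\Lambda^3\mathcal L+C\Lambda^{5/2}\sum_te_t.$$
By Lemma 1, $\sum_te_t\le C\sqrt\Lambda(\sqrt T+U_T)$. The three events used hold together with probability at least $1-3\delta$. ∎

**Proof of Corollary 5.** Bounded overlap gives $\sum_{I\in\mathcal D_h}|\chi_I(c)-\chi_I(c')|\le C\|c-c'\|/h$. Integrating against an optimal coupling yields $\sum_I|p_{t+1}(I)-p_t(I)|\le C\,d_W(P_t,P_{t+1})/h$. Therefore
$$S_T(h)\le\sum_I\Big(p_1(I)+\sum_{t<T}|p_{t+1}(I)-p_t(I)|\Big)\le C(1+V_T/h).$$
Trivially $S_T(h)\le h^{-d_c}$. Thus $S_T\le CS^{V_T}$, where
$$S^V(h)=\min\{\max\{1,V/h\},\ h^{-d_c}\}.$$

It remains to show that
$$\mathcal L_T[S^V]\asymp\mathcal L(T,V).\tag{8}$$
Let $h_n=T^{-1/(2\nu+d_x+2n)}$ and
$$h_*=\min\big\{\max\{h_0,\ (V^2/T)^{1/(2\nu+d_x+2)}\},\ h_{d_c}\big\}.$$
Then $m_h\ge1$ exactly when $h\ge h_0$, and $m_h\ge S^V(h)$ exactly when $h\ge h_*$. For real $h\in(0,1]$, it follows that
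$$Th^{-d_x}\min\{m_h^2,m_h,S^V(h)\}=\begin{cases}T^2h^{2\nu},&h\le h_0,\\T^{3/2}h^{\nu-d_x/2},&h_0\le h\le h_*,\\Th^{-d_x}S^V(h),&h\ge h_*.\end{cases}$$
The first piece increases and the last decreases. The maximum is therefore attained at $h_0$ if $2\nu\le d_x$, and at $h_*$ otherwise. Substituting this point into $T^{3/4}h^{(2\nu-d_x)/4}$ gives (5). Both points lie in $[1/T,1]$, so restricting to dyadic scales changes only the constant. This proves (8).

If $P_t\le M\bar P$, then $S_T\le M=MS^0$. Hence $\mathcal L_T[S_T]\le\sqrt M\,\mathcal L_T[S^0]\le C\sqrt M\,T^{\alpha_0}$. ∎

### B.3 The minimax regret

**Proof of Theorem 6.** The upper bound follows from Corollary 5 with $\delta=1/(4T)$, since $R_T\le2BT$. For the lower bound we treat the two terms separately, using $\mathcal N(0,R^2)$ noise.

*The learning term.* Fix a scale $h\le1/2$ and an integer $1\le m\le\min\{S^V(h),T\}$. Put $K=h^{-d_x}\ge2$ and $n=\lfloor T/m\rfloor$.

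Following a snake path through $\mathcal D_h$, choose distinct cube centers $c^1,\dots,c^m$ with consecutive distances $h$. In the $j$th block of $n$ rounds, set $P_t=\hat P_t=\delta_{c^j}$. In any remaining rounds, keep $\delta_{c^m}$. Then $E_T=0$ and $V_T=(m-1)h\le V$.

Let $x^1,\dots,x^K$ be the centers of the dyadic cubes of side $h$ in $\mathcal X$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$. Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,K\}$, and set
$$f(z)=\Delta\sum_{j=1}^m\psi\Big(\frac{z-(x^{i_j},c^j)}h\Big),\qquad\Delta=\zeta\min\Big\{\frac{h^\nu}{\sqrt m},\ \sqrt{\frac{mK}T}\Big\}.$$
By (F4), $\|f\|_{\mathcal H_k}\le B$ for a sufficiently small constant $\zeta\in(0,R/2]$.

Fix $j$ and all indices other than $i_j$. Let $Z_i$ count the rounds of block $j$ in which the decision lies in cube $i$. Write $\mathbb E_i$ for expectation when $i_j=i$, and $\mathbb E_0$ for expectation when the $j$th bump is removed. Up to the end of block $j$, the relative entropy of the latter law with respect to the former is at most $\Delta^2\mathbb E_0Z_i/(2R^2)$. Pinsker's inequality gives
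$$\mathbb E_iZ_i\le\mathbb E_0Z_i+\frac{n\Delta}{2R}\sqrt{\mathbb E_0Z_i}.$$
Since $\sum_iZ_i=n$, averaging over $i$ yields
$$\frac1K\sum_i\mathbb E_iZ_i\le\frac nK+\frac{n\Delta}{2R}\sqrt{\frac nK}\le\frac{3n}4.$$
Each round of block $j$ spent outside cube $i_j$ costs $\Delta$. The average regret is thus at least
$$\frac{mn\Delta}4\ge\frac{T\Delta}8=\frac\zeta8\sqrt{Th^{-d_x}\min\{m_h^2/m,\ m\}}.$$

Take $m=1$ if $m_h<1$, and $m=\lfloor\min\{m_h,S^V(h)\}\rfloor$ otherwise. This is admissible because $m_h\le\sqrt T$. In both cases,
$$\min\{m_h^2/m,\ m\}\ge\tfrac12\min\{m_h^2,m_h,S^V(h)\}.$$
The term $h=1$ in $\mathcal L_T[S^V]$ is at most a constant times the term $h=1/2$. Maximizing over $h$ and using (8) gives $\mathfrak R\ge\mathcal L(T,V)/C$.

*The ambiguity term.* Assume $E,V>0$, since otherwise there is nothing to prove. Let $c^-=0$ and $c^+=(1,0,\dots,0)$. Fix $f$ with
$$f(x,c)=a\,(2x^{(1)}-1)(2c^{(1)}-1)\quad\text{on }\mathcal X\times\mathcal C,$$
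where the superscript denotes the first coordinate. Multiplying by a smooth cutoff shows that $\|f\|_{\mathcal H_k}\le B$ is possible with a constant $a>0$. Put
$$\Delta=\tfrac14\min\{E/T,\ (V/T)^{1/3}\}\le\tfrac14,\qquad n=\Big\lfloor\frac1{16\Delta^2}\Big\rfloor\ge\frac1{32\Delta^2}.$$

Split time into blocks of length $n$, the last possibly shorter. Give each block an independent uniform sign $\xi$, and within the block set $P_t(c^\pm)=(1\pm\xi\Delta)/2$. Let $\hat P_t$ be uniform on $\{c^-,c^+\}$. Every radius equals $\Delta/2$, so $E_T\le E$. Also $V_T\le\Delta T/n\le32\Delta^3T\le V$.

Only the earlier contexts of the current block carry information about $\xi$. Each contributes relative entropy $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. The laws of the history under $\xi=\pm1$ are therefore within total variation distance $\sqrt{3n\Delta^2/2}\le1/2$. Consequently
$$\mathbb E\,r_t=a\Delta\Big(1-\mathbb E\big[\xi\,(2x_t^{(1)}-1)\big]\Big)\ge a\Delta/2.$$
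Summing over $t$ gives $\mathfrak R\ge\frac a8\min\{E,V^{1/3}T^{2/3}\}$.

The larger of the two lower bounds is at least half their sum. ∎

### B.4 General kernels

**Proof of Theorem 7.** Write $k_z=k(\cdot,z)$, and define
$$\varsigma_\Psi(z)^2=\Big\langle k_z,\Big(\mathrm{Id}+\sum_{s\in\Psi}k_{z_s}\otimes k_{z_s}\Big)^{-1}k_z\Big\rangle\le1.$$
By Cauchy–Schwarz, every $g$ feasible in Lemma 2 satisfies $|g(z)|\le\sqrt{B^2+\beta^2}\,\varsigma_\Psi(z)$.

Let $X_t=\varsigma_{\Psi_{\ell_t}^{<t}}(z_t)^2$ if $\ell_t\le J$, and $X_t=0$ otherwise. By (2) and Jensen's inequality,
$$\bar\sigma_t\le Be_t+\sqrt{B^2+\beta^2}\,\sqrt{\mathbb E_{t-1}X_t}.$$
For each level, the matrix determinant lemma gives
$$\sum_{t\in\Psi_\ell}X_t\le2\sum_{t\in\Psi_\ell}\log(1+X_t)\le2\gamma_T.$$
By (F2), with probability at least $1-\delta$ we have $\sum_t\mathbb E_{t-1}X_t\le4J\gamma_T+2\log(1/\delta)$.

Since $\gamma_T\ge\log2$, Theorem 3 with $\rho_t=0$ now gives
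$$R_T\le C\Lambda\sqrt{T\gamma_T}+10B\sum_te_t.$$
Lemma 1 completes the proof. ∎
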